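# A Short Convergence Proof for Data Parallel Training with Gradient Aggregation Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

When workers receive differently corrupted copies of an aggregated gradient, their models drift apart. Tang et al. (2026) show that periodic parameter synchronization restores the convergence rate of SGD on smooth, strongly convex objectives. We give a shorter, self-contained proof of their main theorem. Once the workers' offsets from their mean are frozen, the mean takes an *unbiased* SGD step on a shifted objective, which is nonnegative and has the original smoothness and convexity constants. The textbook SGD calculation then applies, with no gradient bias to control. The proof halves two terms of the original bound and divides the third by at least four. It also extends to adaptive synchronization and heterogeneous data.

## 1. Introduction

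Data parallel training keeps its replicas identical by giving every worker the same averaged gradient. Silent hardware and network errors break this invariant. Tang et al. (2026) model such errors as independent noise at each worker and propose `PAFT`, which averages the parameters at least once every $H$ iterations. Their main result, Theorem 4.3, is a convergence bound for this scheme.

Their proof follows the Local SGD analysis of Stich (2019). Gradients are evaluated at the local models, while progress is measured at the averaged model. The longest part of the argument moves estimates between these points. This suggests a question.

*Is there an objective for which the averaged model already follows an unbiased gradient?*

The mean loss of the replicas is such an objective, when viewed as a function of their center. Our contributions are the following.

- We derive the one-step inequality by evaluating this objective at two points (Lemma 3.2). No cross term arises and no auxiliary parameter is tuned.
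- We obtain the theorem of Tang et al. with smaller constants and a weaker step size condition (Theorem 4.1). The whole proof is Appendix A.1–A.3, and it imports no convergence lemma.
- We show that the original bound also holds for adaptive periods and for different objectives on different workers (Propositions 4.2 and 4.3).

## 2. Preliminaries

Let $F:\mathbb R^d\to\mathbb R$ be $L$-smooth and $\mu$-strongly convex with $\mu>0$, so that for all $x,y$,

$$\frac\mu2\|y-x\|^2\le F(y)-F(x)-\langle\nabla F(x),y-x\rangle\le\frac L2\|y-x\|^2. \tag{1}$$

Write $\theta^*$ for its minimizer, $F^*=F(\theta^*)$, and $\kappa=L/\mu$.

**Training with Synchronization.** All $M$ workers start at $\theta_0$. At iteration $t$, worker $m$ computes a stochastic gradient $g_t^m$ at its model $\theta_t^m$. It then receives $\bar g_t+\epsilon_t^m$, where $\epsilon_t^m$ is the aggregation error. A bar always denotes an average over workers. Fix synchronization times $\mathcal H=\{0=\tau_0<\tau_1<\cdots\}$ with $\tau_{k+1}-\tau_k\le H$, not necessarily evenly spaced. The update is

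$$\theta_{t+1}^m=\begin{cases}\theta_t^m-\eta_t(\bar g_t+\epsilon_t^m), & t+1\notin\mathcal H,\\[2pt] \bar\theta_t-\eta_t(\bar g_t+\bar\epsilon_t), & t+1\in\mathcal H.\end{cases} \tag{2}$$

This covers both Eq. 8 and Eq. 11 of Tang et al. Let $\mathbb E_t$ denote expectation given the history before iteration $t$.

**Assumption 2.1.** *Given that history, $g_t^1,\dots,g_t^M$ are independent, with $\mathbb E_tg_t^m=\nabla F(\theta_t^m)$ and $\mathbb E_t\|g_t^m-\mathbb E_tg_t^m\|^2\le\sigma_g^2$. The errors $\epsilon_t^1,\dots,\epsilon_t^M$ are drawn next, independently of each other and of all earlier draws. They have mean zero and $\mathbb E\|\epsilon_t^m\|^2\le\sigma^2$.*

As in the proofs of Tang et al., $\sigma^2$ is the total variance of an error vector. We need neither Gaussian errors nor bounded gradients. Since $\nabla F$ is Lipschitz, all iterates have finite second moments.

**Step Sizes and Output.** Throughout, $T\ge1$ and

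$$\eta_t=\frac4{\mu(a+t)},\qquad w_t=(a+t)^2,\qquad S_T=\sum_{t=0}^{T-1}w_t,\qquad \hat\theta_T=\frac1{MS_T}\sum_{t=0}^{T-1}\sum_{m=1}^Mw_t\theta_t^m.$$

For $a\ge1$ we have $S_T\ge\sum_{j=1}^Tj^2\ge T^3/3$.

**The Target Bound.** Theorem 4.3 of Tang et al. asserts that

$$\mathbb EF(\hat\theta_T)-F^*\le\frac{\mu a^3}{2S_T}\|\theta_0-\theta^*\|^2+\frac{4T(T+2a)(\sigma_g^2+\sigma^2)}{\mu MS_T}+\frac{256T}{\mu^2S_T}\frac{M+1}M\sigma^2HL. \tag{3}$$

Its step size conditions appear in the lemmas behind it. Their Lemma D.6 fixes $\eta_t$ as above, Lemma D.3 requires $\eta_t\le1/(4L)$, and Lemma 4.2 requires $\eta_t\le2\eta_{t+H}$. Together these say $a\ge\max\{16\kappa,H\}$.

## 3. Analysis of the Averaged Model

### 3.1. Unbiased SGD on a Shifted Objective

**Definition 3.1** (Shifted Objective). *Let $\delta_t^m=\theta_t^m-\bar\theta_t$. The model divergence and the shifted objective at iteration $t$ are*

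$$V_t=\frac1M\sum_{m=1}^M\|\delta_t^m\|^2,\qquad \Phi_t(x)=\frac1M\sum_{m=1}^M\big(F(x+\delta_t^m)-F^*\big).$$

At $x=\bar\theta_t$, the value of $\Phi_t$ is the workers' mean excess loss, and its gradient is their mean true gradient.

**Lemma 3.2** (One Step). *Under Assumption 2.1, with $\nu=(\sigma_g^2+\sigma^2)/M$,*

$$\mathbb E_t\|\bar\theta_{t+1}-\theta^*\|^2\le(1-\mu\eta_t)\|\bar\theta_t-\theta^*\|^2-2\eta_t(1-L\eta_t)\Phi_t(\bar\theta_t)+\eta_tLV_t+\eta_t^2\nu. \tag{4}$$

**Remark.** The minimizer of $\Phi_t$ moves with $t$, but we never track it. We compare with the fixed point $\theta^*$, and divergence enters only through the value $\Phi_t(\theta^*)\le LV_t/2$.

### 3.2. Model Divergence within a Period

**Lemma 3.3** (Divergence). *Under Assumption 2.1, if $a\ge H$, then*

$$\mathbb EV_t\le4(H-1)\frac{M-1}M\sigma^2\eta_t^2.$$

**Remark.** This is the variance calculation of Tang et al. (their Lemmas 3.1 and 4.2). Their factor $M+1$ becomes $M-1$ once the correlation between $\epsilon_t^m$ and $\bar\epsilon_t$ is included. Their expression remains valid as an upper bound.

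## 4. Convergence with Parameter Synchronization

### 4.1. Main Result

**Theorem 4.1** (Convergence). *Let $F$ satisfy (1), let Assumption 2.1 hold, and let $a\ge\max\{8\kappa,H\}$. Then the iterates (2) satisfy*

$$\mathbb EF(\hat\theta_T)-F^*\le\underbrace{\frac{\mu a^3}{4S_T}\|\theta_0-\theta^*\|^2}_{B_1}+\underbrace{\frac{2T(T+2a)(\sigma_g^2+\sigma^2)}{\mu MS_T}}_{B_2}+\underbrace{\frac{64T}{\mu^2S_T}\frac{M-1}M\sigma^2(H-1)L}_{B_3}.$$

**Remark.** The right side of (3) is at least $2B_1+2B_2+4B_3$, so Theorem 4.1 implies the original theorem on its whole parameter range. The term $B_3$ vanishes when $M=1$ or $H=1$, where the replicas cannot diverge.

### 4.2. Adaptive Synchronization Periods

The original proof treats $\mathcal H$ as fixed. The scheduler `PAFT-Dyn` instead chooses each period at its start, from the measured divergence and the current local gradients. The next result covers rules of this kind.

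**Proposition 4.2.** *Lemma 3.3 and Theorem 4.1 hold for random synchronization times with gaps at most $H$, provided that each $\tau_{k+1}$ is determined before the errors $\epsilon_{\tau_k}^m$ are drawn.*

### 4.3. Extension to Heterogeneous Data

Tang et al. introduce local objectives $F^m$, although their proof uses one common objective. Our argument also handles distinct ones.

**Proposition 4.3.** *Let $F=\frac1M\sum_mF^m$, where each $F^m$ satisfies (1). Let Assumption 2.1 hold with $\mathbb E_tg_t^m=\nabla F^m(\theta_t^m)$, and let the schedule be fixed or as in Proposition 4.2. If $a\ge\max\{16\kappa,H\}$, then*

$$\mathbb EF(\hat\theta_T)-F^*\le\tfrac43(B_1+B_2)+\tfrac73B_3.$$

**Remark.** This is again at most the right side of (3). No bound on the dissimilarity of the local gradients is needed.

## 5. Comparison of Proofs

The simplification lies in the one-step inequality. We compare it with the three routes we know.

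**Splitting at the Local Models.** Lemma D.3 of Tang et al. (their Eqs. 17–25) follows Lemma 3.1 of Stich (2019). Table 1 lists its steps.

*Table 1. Steps in the one-step inequality.*

| Step | Tang et al. | Lemma 3.2 |
|---|---|---|
| Jensen's inequality for the mean gradient | once | none |
| Splitting $\bar\theta_t-\theta^*$ at $\theta_t^m$ | per worker | none |
| Young's inequality with a tuned parameter | per worker | none |
| Bounding a gradient by a function value | twice per worker | once |
| Strong convexity | per worker | once |
| Jensen's inequality to return to $\bar\theta_t$ | once | none |
| Smoothness at $\theta^*$ | none | per worker |

**Three-Point Inequalities.** Karimireddy et al. (2020) and Koloskova et al. (2020) bound the inner product by combining smoothness and convexity at each local model. This produces the loss at the shared model, so a second perturbation estimate must move the squared gradient there too. In our proof, both terms are controlled directly by the same number $\Phi_t(\bar\theta_t)$.

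**Bounding the Next Iterate.** One can instead bound $F(\bar\theta_{t+1})$, as Wang et al. (2021) do in the convex case. That point depends on the current noise, which leaves a correlated term to absorb. Reaching (3) this way also takes an index shift and a separate estimate for $t=0$. Neither step occurs here.

When $\sigma=0$, we have $\Phi_t=F-F^*$, and our proof is the usual one for mini-batch SGD. Any proof of (3) must cover that case. The general case adds only the bound on $\Phi_t(\theta^*)$ and the variance calculation of Lemma 3.3.

## 6. Related Works

**Local SGD.** The closest earlier proof is that of Stich (2019), which builds on the perturbed iterate method of Mania et al. (2017). Its one-step recursion is reused by Khaled et al. (2020) and Woodworth et al. (2020), and a version of it remains the starting point of Patel et al. (2026). We take the averaged sequence from this line of work.

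**Weighted Averaging.** Telescoping with polynomial weights appears in Lacoste-Julien et al. (2012). The quadratic weights and the summation in Appendix A.3 are those of Stich et al. (2018, Lemma 3.3). Tang et al. cite that lemma, and we write the calculation out.

**Inexact Oracles and Smoothing.** Devolder et al. (2013) treat a gradient at a shifted point as an inexact oracle for the original function, and Jakovetić et al. (2014) apply inexact oracles to network averages. Averaging translates of a function, at a cost controlled by the size of the shifts, is the idea of randomized smoothing (Duchi et al., 2012). Kleinberg et al. (2018) interpret SGD through a smoothed loss.

Closest to our viewpoint, Zhu et al. (2023) show that the mean of decentralized SGD follows a Gaussian smoothing of the loss, up to a third-order remainder. We smooth with the actual offsets, which leaves no remainder. Our contribution is the use of this exact identity to shorten the convergence proof.

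## 7. Limitations

**Scope.** Like the original theorem, our results concern plain SGD with update (2), strongly convex objectives, centered independent errors, and exact synchronization. They do not cover momentum, Adam, or the overlapped communication in Algorithm 2 of Tang et al.

**Constants.** We improve the constants, not the order of the rate, and we do not claim that they are optimal.

## 8. Conclusion

Under gradient aggregation errors, the averaged model runs unbiased SGD on an average of translates of the loss. This reduces the convergence theorem for `PAFT` to the standard SGD argument and one variance calculation.

# Appendix

## A. Proof of the Main Theorem

### A.1. One Step

**Proof of Lemma 3.2.** The function $\Phi_t$ is determined by the history. It is nonnegative, and it satisfies (1) because translation and averaging preserve (1). Put $p=\nabla\Phi_t(\bar\theta_t)=\frac1M\sum_m\nabla F(\theta_t^m)$ and $u=\bar\theta_t-\theta^*$.

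Both cases of (2) give $\bar\theta_{t+1}=\bar\theta_t-\eta_t(\bar g_t+\bar\epsilon_t)$. By Assumption 2.1, $\bar g_t+\bar\epsilon_t$ has conditional mean $p$ and conditional variance at most $\nu$. Hence

$$\mathbb E_t\|\bar\theta_{t+1}-\theta^*\|^2\le\|u\|^2-2\eta_t\langle p,u\rangle+\eta_t^2\|p\|^2+\eta_t^2\nu. \tag{5}$$

Now evaluate $\Phi_t$ at $\bar\theta_t-p/L$ and at $\theta^*$, using (1) with base point $\bar\theta_t$:

$$0\le\Phi_t(\bar\theta_t-p/L)\le\Phi_t(\bar\theta_t)-\frac{\|p\|^2}{2L}, \tag{6}$$

$$\Phi_t(\bar\theta_t)-\langle p,u\rangle+\frac\mu2\|u\|^2\le\Phi_t(\theta^*)\le\frac L2V_t. \tag{7}$$

The last inequality holds because $F(\theta^*+\delta)-F^*\le\frac L2\|\delta\|^2$. In (5), bound $\|p\|^2$ by (6) and $-\langle p,u\rangle$ by (7). The result is (4). $\square$

### A.2. Divergence

**Proof of Lemma 3.3.** Let $r$ be the last synchronization time with $r\le t$. The common gradient cancels from the offsets, so

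$$\delta_t^m=-\sum_{s=r}^{t-1}\eta_s(\epsilon_s^m-\bar\epsilon_s).$$

The summands are independent and centered, and

$$\frac1M\sum_m\mathbb E\|\epsilon_s^m-\bar\epsilon_s\|^2=\Big(\frac1M-\frac1{M^2}\Big)\sum_m\mathbb E\|\epsilon_s^m\|^2\le\frac{M-1}M\sigma^2.$$

Thus $\mathbb EV_t\le\frac{M-1}M\sigma^2\sum_{s=r}^{t-1}\eta_s^2$. This sum has at most $H-1$ terms. In each, $\eta_s\le2\eta_t$, since $a+t\le a+s+H\le2(a+s)$. $\square$

### A.3. Convergence

**Proof of Theorem 4.1.** Put $R_t=\mathbb E\|\bar\theta_t-\theta^*\|^2$ and $c=2(1-L\eta_0)$. Since $a\ge8\kappa$, we have $1\le c\le2(1-L\eta_t)$. For $b=a+t\ge1$,

$$(1-\mu\eta_t)b^3=b^3-4b^2\le(b-1)^3.$$

Taking expectations in (4) and multiplying by $w_t/\eta_t=\mu b^3/4$ therefore gives

$$c\,w_t\,\mathbb E\Phi_t(\bar\theta_t)\le\frac\mu4\Big[(a+t-1)^3R_t-(a+t)^3R_{t+1}\Big]+\frac{4(a+t)\nu}\mu+Lw_t\,\mathbb EV_t.$$

Sum over $0\le t<T$ and divide by $S_T$. The first term telescopes to at most $B_1$. The second gives at most $B_2$, because $\sum_{t<T}(a+t)\le T(T+2a)/2$. The third gives at most $B_3$, by Lemma 3.3 and $w_t\eta_t^2=16/\mu^2$. Hence

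$$\frac c{S_T}\sum_{t=0}^{T-1}w_t\,\mathbb E\Phi_t(\bar\theta_t)\le B_1+B_2+B_3. \tag{8}$$

Finally, $\Phi_t(\bar\theta_t)=\frac1M\sum_mF(\theta_t^m)-F^*$. By convexity of $F$ and $c\ge1$, the left side of (8) is at least $\mathbb EF(\hat\theta_T)-F^*$. $\square$

## B. Proofs of the Extensions

### B.1. Adaptive Periods

**Proof of Proposition 4.2.** The models $\theta_t^m$ are still determined by the history, so A.1 is unchanged. For $r\le t$, the event that $r$ is the last synchronization time up to $t$ is

$$\bigcup_k\{\tau_k=r,\ \tau_{k+1}>t\}.$$

This event is determined before the errors of iteration $r$ are drawn, so it is independent of the errors of iterations $r,\dots,t-1$. Thus A.2 applies conditionally on each such event of positive probability. Averaging over $r$ gives Lemma 3.3, and A.3 then applies as written. $\square$

### B.2. Heterogeneous Data

**Proof of Proposition 4.3.** Subtract from each local objective its tangent at $\theta^*$, and redefine $\Phi_t$ accordingly:

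$$D^m(x)=F^m(x)-F^m(\theta^*)-\langle\nabla F^m(\theta^*),x-\theta^*\rangle,\qquad \Phi_t(x)=\frac1M\sum_mD^m(x+\delta_t^m).$$

Each $D^m$ satisfies (1) and $0\le D^m(x)\le\frac L2\|x-\theta^*\|^2$. Since $\sum_m\nabla F^m(\theta^*)=0$, we have $\frac1M\sum_mD^m=F-F^*$ and $\nabla\Phi_t(\bar\theta_t)=\mathbb E_t\bar g_t$. So (5)–(7) still hold. The proof of Lemma 3.3 does not involve the objectives. Therefore (8) holds, now with $c\ge3/2$ because $a\ge16\kappa$.

Adding the upper bounds (1) at base point $\theta_t^m$ in the directions $\pm\delta_t^m$ gives

$$D^m(\bar\theta_t)\le D^m(\theta_t^m-\delta_t^m)+D^m(\theta_t^m+\delta_t^m)\le2D^m(\theta_t^m)+L\|\delta_t^m\|^2.$$

Averaging over $m$ yields $F(\bar\theta_t)-F^*\le2\Phi_t(\bar\theta_t)+LV_t$. Since $\hat\theta_T=\sum_tw_t\bar\theta_t/S_T$, convexity, (8) and Lemma 3.3 give

$$\mathbb EF(\hat\theta_T)-F^*\le\tfrac43(B_1+B_2+B_3)+B_3.\qquad\square$$
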